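# An exact stabilizability condition for a class of rank-deficient switched affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a singular equilibrium point of a continuous-time switched affine system can be stabilized by a state-dependent switching rule, with solutions in the sense of Filippov. We assume that the nullspace of the averaged dynamic matrix is shared by all subsystems, that the averaged dynamics is Hurwitz transversally to it, and that no subsystem can be discarded without losing the equilibrium. The known polytope test turns out to involve only the linearization of a rational map, the steady-state drift along the nullspace. We prove that local stabilizability, global stabilizability, and surjectivity of this map in stable homotopy are equivalent. Hence, in this class, Coron's necessary condition is also sufficient, globally and without memory in the controller. Ordinary homology decides the question when the nullspace has dimension at most four, and can give the wrong answer in every higher dimension. The proof does not provide a Lyapunov function in closed form.

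## 1. Introduction

A switched affine system can be held at a point where none of its subsystems is at rest, provided that some convex combination of them is. When the matrix of this combination is Hurwitz, a quadratic Lyapunov function yields a globally stabilizing switching rule [1], [2]. Position variables and integral action [3] make every such matrix singular.

Egidio, Deaecto and Jungers [4] called the resulting points *singular equilibrium points*. For a shared nullspace, they proved global stabilizability from linear matrix inequalities (LMIs) and the requirement that a polytope $\mathbb P=\mathrm{co}\{M\ell_i\}$, built from the affine terms, contain the origin in its interior. Nonlinear integral control uses related hypotheses, such as non-resonance [5] or a contraction property of the steady-state map [6].

The matrix $M$ in [4] depends on the weights of the convex combination and is evaluated at their nominal value. We ask what is gained by letting it vary. Does the map $\phi(\mu)=M(\mu)\ell_\mu$ decide stabilizability and, if so, through which of its properties?

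Topology supplies necessary conditions. Brockett's condition [7] was extended to Filippov solutions by Ryan [8]. Coron strengthened it using homology and stable homotopy [9], [10, Ch. 11], and further refinements are in [11]–[13]. Coron's condition is not sufficient for static feedback in general. Exact criteria are available for analytic systems in the plane [14], [15].

In this paper we assume the matrix hypotheses of [4] and that every subsystem is needed to hold the equilibrium. We prove, in all dimensions and however degenerate $\phi$ may be, that the stable homotopy condition on $\phi$ is necessary for local stabilization and sufficient for global stabilization by a static rule. The polytope test is the case in which $\phi$ is a submersion. Sufficiency also holds for a class of stable nonlinear plants followed by integrators. Examples show that stable homotopy can be replaced neither by ordinary homotopy nor by homology. The construction draws on forwarding [16], on the Phillips–Gromov theory of submersions [17], [18], and on the reparametrization method of Yomdin and Gromov [19].

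**Notation.** A prime denotes transposition. We write $\mathbb K=\{1,\dots,N\}$, $\Lambda$ for the unit simplex of $\mathbb R^N$, and $X_\mu=\sum_i\mu_iX_i$ for $\mu\in\mathbb R^N$. The closed unit ball of $\mathbb R^k$ is $\mathbb D^k$, with boundary $\mathbb S^{k-1}$, and $\hat\psi=\psi/|\psi|$. A map is *Nash* if it is analytic and semialgebraic. Standard facts of semialgebraic geometry are taken from [20], [21]. The positive constants $c,C$ may change from line to line.

## 2. Problem formulation

Consider the system

$$\dot x=A_\sigma x+b_\sigma,\qquad x\in\mathbb R^n,\quad\sigma\in\mathbb K.\tag{1}$$

A *switching rule* is a measurable map $x\mapsto\sigma(x)$, and stability refers to all Filippov solutions. Fix $x_e$ and $\lambda\in\Lambda$ with $A_\lambda x_e+b_\lambda=0$, and suppose that $\mathcal N=\ker A_\lambda$ has dimension $m\ge1$. With $\xi=x-x_e$ and $\ell_i=A_ix_e+b_i$, the averaged system is

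$$\dot\xi=F(\xi,\mu):=A_\mu\xi+\ell_\mu,\qquad\mu\in\Lambda.\tag{2}$$

Let the columns of $V_\perp$ and $\bar V$ be orthonormal bases of $\mathcal N$ and of its orthogonal complement, and put $\bar A_\mu=\bar V'A_\mu\bar V$.

**Assumption 1.** $A_iV_\perp=0$ for all $i\in\mathbb K$, and $\bar A_\lambda$ is Hurwitz.

**Assumption 2.** Every $\mu\in\Lambda$ with $\ell_\mu=0$ has only positive entries.

Assumption 1 is equivalent to the matrix hypotheses of [4, Theorem 1]. Indeed, the LMIs there say that the Schur complement $\bar P-P_\times P_\perp^{-1}P_\times'$ is a Lyapunov matrix for $\bar A_\lambda$.

Assumption 2 says that no proper subfamily has $x_e$ as an equilibrium. It forces $u\mapsto\ell_u$ to be injective on $\{\sum_iu_i=0\}$, since otherwise a line of solutions through $\lambda$ would reach the boundary of $\Lambda$. In particular, $\lambda$ is unique.

For $\mu$ near $\lambda$, let

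$$Y(\mu)=-\bar A_\mu^{-1}\bar V'\ell_\mu,\qquad M(\mu)=V_\perp'-V_\perp'A_\mu\bar V\bar A_\mu^{-1}\bar V',\qquad M=M(\lambda).$$

**Definition 1.** The *drift map* is the rational map $\phi(\mu)=M(\mu)\ell_\mu\in\mathbb R^m$, defined for $\mu\in\Lambda$ near $\lambda$.

In the coordinates $y=\bar V'\xi$ and $z=M\xi$, system (2) reads

$$\dot y=\bar A_\mu\big(y-Y(\mu)\big),\qquad \dot z=M\ell_\mu+C_\mu y=\phi(\mu)+C_\mu\big(y-Y(\mu)\big),\tag{3}$$

where $C_\mu=MA_\mu\bar V$ and $C_\lambda=0$. Thus $\phi(\mu)$ is the limiting velocity along $\mathcal N$ under the constant weights $\mu$. Since $\ell_\lambda=0$, we have $\phi(\lambda)=0$ and $D\phi(\lambda)u=M\ell_u$. The polytope of [4] is therefore $\mathbb P=D\phi(\lambda)(\Lambda-\lambda)$.

**Definition 2.** Let $\psi$ be a Nash map from a neighborhood of a point of $\mathbb R^r$ to $\mathbb R^q$, $q\geq1$, that vanishes at this point. It satisfies the *index condition* there if, for every small closed ball $U$ centered at the point, there are $k\ge0$ and a continuous map

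$$(a,g):\mathbb D^{k+q}\to\mathbb R^k\times U$$

such that $(a,\psi\circ g)$ has no zero on the boundary and has Brouwer degree $\pm1$.

The condition is invariant under local changes of coordinates. One can always increase $k$ and, by a reflection, make the degree $+1$. The next lemma relates it to familiar invariants.

**Lemma 1.** *Let $W=U\setminus\psi^{-1}(0)$. Conditions on $W$ are understood for all small $U$.*

*(a) For $q\ge2$, the index condition holds if and only if $\hat\psi:W\to\mathbb S^{q-1}$ is onto on the stable homotopy group $\pi^s_{q-1}$. Equivalently, there are a closed, oriented, stably parallelizable $(q-1)$-manifold $\Sigma$, possibly disconnected, and a map $g:\Sigma\to W$ with $\deg(\hat\psi\circ g)=1$.*

*(b) The index condition implies the homological condition*

$$\hat\psi_*\tilde H_{q-1}(W;\mathbb Z)=\tilde H_{q-1}(\mathbb S^{q-1};\mathbb Z).\tag{4}$$

*The converse holds for $q\le4$.*

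*(c) For $r\le q$, the index condition holds if and only if $r=q$ and the zero is isolated, with local degree $\pm1$.*

The proof is in Appendix A. Our problem is to decide, under Assumptions 1 and 2, whether some switching rule makes $x_e$ globally asymptotically stable.

## 3. Stability conditions

Sufficiency rests on the following result for nonlinear cascades, proved in Section 4.

**Proposition 1.** *Consider*

$$\dot\eta=f(\eta)+B(\eta)w,\qquad\dot z=\gamma(\eta,w),\qquad w\in\mathbb R^r,\quad z\in\mathbb R^q,\tag{5}$$

*where $f,B,\gamma$ are globally defined Nash maps, $f(0)=0$, $\gamma(0,0)=0$ and $B(0)$ is injective. Suppose that the origin of $\dot\eta=f(\eta)$ is globally asymptotically stable and that $Df(0)$ is Hurwitz. Let $\bar\eta(w)$ be the equilibrium near $0$ of the first equation for small constant $w$.*

*If $\psi(w)=\gamma(\bar\eta(w),w)$ satisfies the index condition at $0$, then a continuous feedback $w(\eta,z)$, with $\sup|w|$ as small as desired, makes the origin of (5) globally asymptotically stable.*

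We also use the converse Lyapunov theorem [22], [23]. It states that an asymptotically stable point of an upper semicontinuous differential inclusion with nonempty compact convex values has a smooth strict Lyapunov function, proper on its basin of attraction. This covers both Filippov inclusions and continuous vector fields.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Some switching rule makes $x_e$ locally asymptotically stable.*

*(b) The drift map $\phi$ satisfies the index condition at $\lambda$.*

*(c) There is a smooth, positive definite, radially unbounded function $\mathcal V$ with $\min_i\nabla\mathcal V(\xi)'(A_i\xi+\ell_i)<0$ for all $\xi\ne0$.*

*In this case $x_e$ is globally asymptotically stable under*

$$\sigma=\arg\min_{i\in\mathbb K}\nabla\mathcal V(\xi)'(A_i\xi+\ell_i),\tag{6}$$

*with ties resolved by the smallest index.*

**Proof.** *(c) implies (a) and the last assertion.* At each $\xi$, a Filippov velocity of (6) is a convex combination of the fields that attain the minimum at $\xi$. Hence $\dot{\mathcal V}$ equals this minimum, which is continuous and negative definite.

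*(a) implies (b).* The Filippov velocities at $\xi$ belong to $F(\xi,\Lambda)$. The converse Lyapunov theorem and a partition of unity give a smooth $\mathcal V$ and a continuous $\mu(\xi)\in\Lambda$ such that $\nabla\mathcal V(\xi)'F(\xi,\mu(\xi))<0$ for small $\xi\neq0$. On a small sphere $|\xi|=\epsilon$, the map $F(\xi,\mu(\xi))$ thus has the degree of $-\nabla\mathcal V$. This degree is $(-1)^n$, because an isolated critical point that is a minimum has index one [24].

By Assumption 2, $|F(\xi,\mu)|\ge c|\mu-\lambda|-C|\xi|$. We can therefore retract $\mu(\xi)$ radially into a ball of radius $O(\epsilon)$ about $\lambda$ without creating a zero on the sphere. Extend the resulting $\mu$ continuously to $|\xi|\le\epsilon$, with values in the same ball, and set $a(\xi)=y-Y(\mu(\xi))$. By (3),

$$F=\big(\bar A_\mu a,\ \phi(\mu)+C_\mu a\big).\tag{7}$$

Move $\mu$ linearly to $\lambda$ in the two matrices $\bar A_\mu$ and $C_\mu$. Throughout this homotopy, the zeros are given by $a=0$ and $\phi(\mu)=0$. Hence $(a,\phi\circ\mu)$ has degree $\pm1$. Since $\epsilon$ is arbitrarily small, (b) follows.

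*(b) implies (c).* Let $D\phi(\lambda)$ have rank $m-q$. Choose linear coordinates $\mu-\lambda=(u_1,w)$ and $z=(z_1,z_2)$, with $z_2\in\mathbb R^q$, in which $M\ell_\mu=(u_1,0)$. For a small $\delta_1>0$, set

$$u_1=-\delta_1z_1/\sqrt{1+|z_1|^2}.$$

Then (3) takes the form (5), with $\eta=(y,z_1)$ and with $z_2$ in the role of $z$. The matrix $B(0)$ is injective, because $u\mapsto\ell_u$ is injective and $M\ell_u=0$ when $u_1=0$.

Let $w=0$. The Jacobian of the $\eta$-equation is block triangular, with diagonal blocks $\bar A_\lambda$ and $-\delta_1I$. For small $\delta_1$, a quadratic Lyapunov function of $\bar A_\lambda$ gives $\limsup|y|\le C\limsup|u_1|\leq C\delta_1$. Since $C_\lambda=0$, eventually

$$|\dot z_1-u_1|\le C|u_1||y|\le|u_1|/2.$$

Thus $z_1\to0$, and then $y\to0$. The $\eta$-equation is globally asymptotically stable. If $q=0$, this feedback already stabilizes (2).

Suppose $q\ge1$ and write $\phi=(\phi_1,\phi_2)$. The pair $(t,w)=(\phi_1(\mu),w)$ is a chart near $\lambda$, in which $\phi=(t,\tilde\psi(t,w))$. At an equilibrium of the $\eta$-equation we have $y=Y(\mu)$ and $\phi_1(\mu)=0$. So the map of Proposition 1 is $\psi(w)=\tilde\psi(0,w)$.

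The zero set of the homotopy $(t,\tilde\psi(\tau t,w))$, $0\le\tau\le1$, does not depend on $\tau$. Absorbing $t$ into the component $a$ of Definition 2 shows that $\psi$ satisfies the index condition. Proposition 1 therefore applies.

In both cases, (2) is globally stabilized by a continuous feedback with $|\mu-\lambda|$ uniformly small. Its values lie in $\Lambda$, since $\lambda$ is interior. The converse Lyapunov theorem gives $\mathcal V$ with $\nabla\mathcal V'F(\xi,\mu(\xi))<0$ for $\xi\neq0$. A minimum does not exceed a convex combination, so (c) holds. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *We have $0\in\mathrm{Int}(\mathbb P)$ if and only if $\phi$ is a submersion at $\lambda$, and $x_e$ is then globally stabilizable.*
2. *For $m=1$, $x_e$ is globally stabilizable if and only if $\phi$ takes both signs in every neighborhood of $\lambda$.*
3. *For $N\le m$, $x_e$ is not stabilizable. For $N=m+1$, it is globally stabilizable if and only if $\lambda$ is an isolated zero of $\phi$ of degree $\pm1$.*
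4. *For $m\le4$, $x_e$ is globally stabilizable if and only if $\phi$ satisfies (4).*

**Proof.** The first item follows from $\mathbb P=D\phi(\lambda)(\Lambda-\lambda)$ and the case $q=0$ above. The others follow from Theorem 1 and Lemma 1. ∎

**Remark 1.** The homotopy applied to (7) identifies $F$, up to an invertible linear map and the dummy variable $z$, with a suspension of $\phi$. So (4) and the index condition for $\phi$ are Coron's two conditions for (2), and the proof of necessity follows his argument. The new part of Theorem 1 is the implication from (b) to (c).

**Remark 2.** If Assumption 2 fails, sufficiency can still be applied to any subfamily that satisfies both assumptions, leaving the other subsystems unused. No characterization is claimed in that case, which includes the motor example of [4].

## 4. Construction of the feedback

A natural attempt is to choose an input $w(z)$ whose drift points toward the origin. Example 2 will show that a continuous choice may not exist. We use instead a potential on $\mathbb R^r$, depending on $z$, *all* of whose critical points have a drift that decreases $|z|$. Gradient descent on this potential can then stop only at useful points.

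**Lemma 2.** *Let $\psi$ be a Nash map from a neighborhood of $0\in\mathbb R^r$ to $\mathbb R^q$ that satisfies the index condition at $0$. There are $c_0\in(0,1)$ and $R,C>0$ with the following property. For every small $\epsilon>0$, with $s=\epsilon|z|/(1+|z|)$, there is a continuous function $h(\chi,z)$ on $\mathbb R^r\times\mathbb R^q$, of class $C^1$ off the origin, such that*

*(i) $\big|h-|\chi|\big|\le Cs$, and $h=|\chi|$ whenever $|\chi|\ge Rs$;*

*(ii) $|\nabla_zh|\le C\epsilon\,(1+|\nabla_\chi h|)$;*

*(iii) $|\nabla_\chi h|\le c_0$ implies $z'\psi(\chi)<-\frac12|z||\psi(\chi)|$.*

The proof occupies Appendices B and C. It is essential that $c_0,R,C$ do not depend on $\epsilon$.

**Proof of Proposition 1.** *Coordinates.* After linear changes of $\eta$ and $w$, the matrix $\mathcal A=Df(0)$ satisfies $\mathcal A+\mathcal A'<0$, and $B(0)=[I\ \ 0]'$. Write $\eta=(\chi,\nu)$ accordingly. Near $\eta=0$, the equation $\dot\chi=v$ is solved by $w=\alpha(\eta,v)=O(|\eta|+|v|)$. This input gives

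$$\dot\chi=v,\qquad\dot\nu=f_*(\eta)+O(|\eta||v|),\qquad\dot z=\gamma_*(\eta)+O(|v|),$$

where $f_*,\gamma_*$ are Nash and $f_*=\mathcal A_{21}\chi+\mathcal A_{22}\nu+O(|\eta|^2)$.

As $\mathcal A_{22}$ is Hurwitz, $f_*=0$ defines a Nash graph $\nu=\bar\nu(\chi)$. The equilibrium pairs $(\bar\eta(w),w)$ are thus parametrized by $\chi$ as well as by $w$. We express $\psi$ in the chart $\chi$, so that $\psi(\chi)=\gamma_*(\chi,\bar\nu(\chi))$.

Following [16], define

$$\Gamma(\eta)=\int_0^\infty\big[\gamma_*(\chi,\nu(t))-\psi(\chi)\big]\,dt$$

along the solution from $\eta$ with $v=0$. The difference $\nu(t)-\bar\nu(\chi)$ decays exponentially, uniformly for small $\eta$. So do its first derivatives with respect to $\eta$, which solve stable variational equations with exponentially decaying forcing. Hence $\Gamma$ is $C^1$ and $\Gamma(0)=0$. For small $\eta$, we replace $z$ by $z+\Gamma(\eta)$ and keep its name. Then

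$$\dot\chi=v,\qquad|\dot z-\psi(\chi)|\le C|v|.\tag{8}$$

*Feedback.* Fix $\kappa\ge1$ such that $-\kappa|\chi|^2+\nu'(\mathcal A_{21}\chi+\mathcal A_{22}\nu)$ is negative definite. Let $\beta,\beta_0$ be continuous cutoffs with values in $[0,1]$. Take $\beta=0$ on $[0,c_0/2]$ and $\beta=1$ on $[c_0,\infty)$. Take $\beta_0=1$ on $[0,\delta/2]$ and $\beta_0=0$ on $[\delta,\infty)$. With $h$ from Lemma 2 and $\varrho=|\nabla_\chi h|$, set

$$v=-\kappa(|\chi|+s)\,\beta(\varrho)\,\frac{\nabla_\chi h}{\varrho},\qquad w=\beta_0(|\eta|)\,\alpha(\eta,v).\tag{9}$$

Here $v=0$ if $\varrho=0$ or $(\chi,z)=0$, and $w=0$ if $|\eta|\geq\delta$. This feedback is continuous and $|w|\le C(\delta+\epsilon)$.

*Behavior of $\eta$.* By (i), $\chi'v\le-\kappa|\chi|^2+Cs^2$. For small $\delta$ and $\epsilon$, the choice of $\kappa$ gives

$$\eta'\dot\eta\le-c|\eta|^2+Cs^2\qquad(|\eta|\le\delta)\tag{10}$$

under the input $\alpha(\eta,v)$. The same bound holds under the input $0$. It therefore holds under (9), since $\dot\eta$ is affine in $w$.

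Take $\epsilon$ with $C\epsilon^2<c\delta^2/4$. Outside the ball $|\eta|\le\delta$ we have $\dot\eta=f(\eta)$, so every solution reaches this ball. By (10), it then enters the ball $|\eta|\le\delta/2$ and stays there. From then on (8) holds. Solutions are complete because $\eta$ and $\dot z$ are bounded.

*Behavior of $z$.* Let $J=|z|+c_1h$, with $c_1>0$ to be chosen. If $c_1\epsilon$ is small, (i) gives $J\ge|z|/2+c_1|\chi|$. We bound the upper right derivative of $J$ for $(\chi,z)\ne0$, using $\nabla_\chi h'v=-\varrho|v|$. The constants below do not depend on $c_1$ or $\epsilon$.

If $\varrho\ge c_0$, then $|v|\ge|\chi|+s$. Since $|\psi(\chi)|\le C|\chi|$, we get $|\dot z|\le C|v|$. By (ii),

$$\dot J\le C|v|+c_1\big(-\varrho+C\epsilon(1+\varrho)\big)|v|.$$

If $\varrho\le c_0$, then $z\neq0$ and $\psi(\chi)\ne0$ by (iii). Moreover, $\varrho|v|\ge c_0|v|/2$ by the choice of $\beta$. Hence

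$$\dot J\le-\tfrac12|\psi|+C|v|+c_1\big(-\tfrac12c_0|v|+C\epsilon(|\psi|+|v|)\big).$$

Choose first $c_1$ large and then $\epsilon$ small. We obtain $\dot J\le-(|\chi|+s)$ in the first case and $\dot J\le-|\psi|/4<0$ in the second. Both cases describe closed subsets of $\{(\chi,z)\ne0\}$, so the decrease is uniform on its compact subsets.

Thus $J$ is nonincreasing and tends to zero. It follows that $z$ and $s$ tend to zero, and stay small if the initial state is small. By (10), the same is true of $\eta$. ∎

## 5. Examples

Every polynomial map $\psi(u)=\sum_{1\le|\alpha|\le d}c_\alpha u^\alpha$ from $\mathbb R^r$ to $\mathbb R^m$ is a drift map. For each multi-index $\alpha$, choose $j=j(\alpha)$ with $\alpha_j>0$. With $y_0=1$ and $e_j$ the $j$th unit multi-index, consider

$$\dot y_\alpha=-y_\alpha+u_jy_{\alpha-e_j},\qquad\dot z=\sum_\alpha c_\alpha u_jy_{\alpha-e_j}.\tag{11}$$

Let $u$ switch among the $r+1$ vertices $u^i$ of a simplex with barycenter $0$. The origin satisfies Assumptions 1 and 2, with uniform weights and $\bar A_\lambda=-I$. The steady state is $y_\alpha=u^\alpha$, so $\phi(\mu)=\psi(\sum_i\mu_iu^i)$.

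**Example 1.** The two subsystems

$$\dot y_1=-y_1+u,\qquad\dot y_2=-y_2+uy_1,\qquad\dot z=uy_2,\qquad u=\pm1,$$

have drift $u^3$. The polytope $\mathbb P$ is the single point $0$, yet the origin is globally stabilizable by Corollary 1. In contrast, take (11) with $\psi(u)=u^2$ on $\mathbb C=\mathbb R^2$. Every small drift velocity is available, but the degree is two and no rule is stabilizing. This is the kind of obstruction found in [9].

Finer examples come from prescribing the topology of $W$.

**Lemma 3.** *Let $\Sigma$ be a closed manifold and $f:\Sigma\to\mathbb S^{m-1}$ a continuous map, $m\ge2$. There is a homogeneous polynomial map $\psi$ such that, for every closed connected oriented $(m-1)$-manifold $\Sigma_1$,*

$$\{\deg(\hat\psi\circ g):\ g:\Sigma_1\to W\}=\{\deg(f\circ g):\ g:\Sigma_1\to\Sigma\}.$$

**Proof.** Embed $\Sigma$ in an affine chart of some $\mathbb RP^{r-1}$, with tubular neighborhood $\mathcal T$ and retraction $\pi$. Forms of even degree, restricted to $\mathbb S^{r-1}$, are dense in $C(\mathbb RP^{r-1})$. We can thus choose a scalar form $p_0$ and $\mathbb R^m$-valued forms $p_1,p_2$ such that:

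- $p_0>0$ on $\Sigma$ and $p_0<0$ outside $\mathcal T$;
- $|p_1-f\circ\pi|<1/3$ on $\{p_0\ge0\}$;
- $|p_2-f|<1/3$ on $\Sigma$, and the first entry of $p_2$ is positive on $\{p_0\le0\}$.

Put $\psi=p_0^2\,(p_1'p_2)\,p_2$. By homogeneity, we may replace $W$ by $\mathbb S^{r-1}\setminus\psi^{-1}(0)$. The sign of $p_0$ splits this set into two open parts.

Where $p_0<0$, the first entry of $\hat\psi$ does not vanish, so all degrees are zero. Where $p_0>0$, we have $p_1'\psi>0$, so $\hat\psi$ is homotopic to $\hat p_1$ and hence to $f\circ\pi$. This second part contains a lift of $\Sigma$, since $p_1'p_2>0$ there. Both inclusions follow. ∎

**Example 2 (ordinary homotopy asks too much).** Apply Lemma 3 to a degree-one map from the torus $\mathbb T^2$ to $\mathbb S^2$, and form (11). The torus is parallelizable, so this system, with $m=3$, is globally stabilizable.

However, no continuous law $\mu(z)$ stabilizes (2), even locally. Such a law would satisfy $\mu(0)=\lambda$, and by (7) the map $\phi\circ\mu$ would have local degree $\pm1$. This is impossible, since $\pi_2(\mathbb T^2)=0$. The stable states $y$ must therefore be fed back. Coron and Praly [15] observed the related fact that an added integrator can create stabilizability.

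**Example 3 (homology asks too little).** Apply Lemma 3 to a degree-one map $\mathbb CP^2\to\mathbb S^4$. The resulting system has $m=5$ and satisfies (4).

Suppose that a stably parallelizable closed oriented $4$-manifold maps to $\mathbb CP^2$ with degree $d$. The pullback of a generator of $H^2(\mathbb CP^2;\mathbb Z)$ has square $d$. The manifold is spin, so its intersection form is even, and $d$ is even. By Lemma 1(a) and Theorem 1, no switching rule stabilizes the origin, even locally.

Replacing $\psi(u)$ by $(t,\psi(u))$, with $t\in\mathbb R^{m-5}$, preserves both (4) and the failure of the index condition. So item 4 of Corollary 1 fails for every $m\ge5$.

## 6. Conclusion

For a shared nullspace, Hurwitz transversal dynamics and no dispensable subsystem, stabilizability of a singular equilibrium point is decided by the stable homotopy of its drift map. In this class, local stabilizability implies global stabilizability by a static min-type rule. The argument gives neither an explicit Lyapunov function nor a convergence rate, so the LMI design of [4] remains preferable when it applies. A characterization without Assumption 2 is left open.

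## Appendix A. Proof of Lemma 1

(a) The map $\mathrm{id}\times\psi$ is nonzero exactly on

$$\big((\mathbb R^k\setminus0)\times U\big)\cup\big(\mathbb R^k\times W\big).$$

As $U$ is contractible, this space is homotopy equivalent to the join $\mathbb S^{k-1}*W$, and the map becomes the $k$-fold suspension of $\hat\psi$. Every map of a sphere into $\mathbb R^k\times U$ extends to the ball. This gives the first equivalence.

By the Pontryagin–Thom theorem, the framed bordism group of $W$ in dimension $q-1$ is $\pi^s_{q-1}(W)\oplus\pi^s_{q-1}$. The second summand is represented by constant maps, which have degree zero. This gives the second equivalence.

(b) The pair $(a,g)$ maps $(\mathbb D^{k+q},\mathbb S^{k+q-1})$ to the product of pairs $(\mathbb R^k,\mathbb R^k\setminus0)\times(U,W)$. By the Künneth formula, degree $\pm1$ forces $H_q(U,W)\to H_q(\mathbb R^q,\mathbb R^q\setminus0)$ to be onto. This is (4).

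Conversely, for $q=1$, (4) says that $\psi$ takes both signs. Take $k=0$ and a path $g$ between points of opposite sign. For $2\le q\le4$, each class in $H_{q-1}(W)$ is represented by a closed oriented manifold [25]. Such manifolds are stably parallelizable in dimensions at most three, so (a) applies.

(c) By the local conic structure of semialgebraic sets, $W$ is homotopy equivalent to the open subset $W\cap\partial U$ of an $(r-1)$-sphere. For $r\le q$, its reduced homology in dimension $q-1$ vanishes unless $r=q$ and it is the whole sphere. In that case the zero is isolated, and (4) says that its degree is $\pm1$. For the converse, take $k=0$ and let $g$ parametrize $U$. ∎

## Appendix B. Auxiliary lemmas

In Appendices B and C, $x$ denotes a variable in $\mathbb R^r$, and $\zeta\in\mathbb S^{q-1}$ stands for the direction of $z$. We first find a vector field whose zeros have a useful drift, and then replace it by a gradient. A third lemma allows one such model to be used at every scale.

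**Lemma 4.** *Let $\psi$ be Nash near $\mathbb D^r$ and satisfy the index condition at $0$. There is a continuous map $X:\mathbb S^{q-1}\times\mathbb R^r\to\mathbb R^r$, equal to $x$ for $|x|\ge1$, whose zeros lie in*

$$G_0=\{(\zeta,x):\ |x|<1,\ \psi(x)\ne0,\ |\hat\psi(x)+\zeta|<1/3\}.$$

**Proof.** If $r\le q$, Lemma 1(c) gives $r=q$ and an orthogonal matrix $O$ such that $O\psi$ has local degree one. Put $X=O(\psi(x)+\tau\zeta)$ on a small ball, with $\tau>0$ less than the minimum of $|\psi|$ on its boundary. On the surrounding annulus, first remove $\tau\zeta$ and then deform to $x$ without zeros, using Hopf's degree theorem.

Let $r>q$. Take a cube $Q$ centered at $0$ inside the open unit ball. Take $(a,g)$ from Definition 2, with degree $+1$, with $K=k+q\ge2$, and with $g$ valued in $\mathrm{Int}\,Q$. For small $\tau>0$, the map $(a,\psi\circ g+\tau\zeta)$ has no boundary zero. Attach a collar to the ball, deform this map there to the identity as above, and extend $g$ radially.

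After rescaling the ball, we have $g:\mathbb D^K\to\mathrm{Int}\,Q$ and maps $E_\zeta:\mathbb D^K\to\mathbb R^K$, continuous in $\zeta$ and equal to the identity on the boundary, such that

$$E_\zeta(e)=0\quad\Longrightarrow\quad\psi(g(e))=-\tau\zeta.$$

The set $Z_0=\{(\zeta,g(e)):E_\zeta(e)=0\}$ is compact, lies in $G_0$, and has a point over every $\zeta$.

Triangulate $T=\mathbb S^{q-1}\times Q$ so finely that every simplex meeting $Z_0$ lies in $G_0\cap\mathrm{Int}\,T$. Let $T_1\supset\partial T$ be the subcomplex of simplices that miss $Z_0$. It suffices to extend the map $x:\partial T\to\mathbb R^r\setminus0$ to a nonvanishing map on $T_1$. Tietze's theorem then extends it to $T$, and we put $X=x$ outside $T$.

Let $\mathcal F$ be the space of maps $\mathbb D^K\to\mathbb R^{K+r}\setminus0$ that equal $e\mapsto(e,0)$ on the boundary. Define $\iota:\mathbb R^r\setminus0\to\mathcal F$ and $\Phi:T_1\to\mathcal F$ by

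$$\iota(x)(e)=\big(e,(1-|e|)x\big),\qquad\Phi(\zeta,x)(e)=\big(E_\zeta(e),(1-|e|)(x-g(e))\big).$$

On $\partial T$, the linear homotopy from $\Phi$ to $\iota(x)$ stays in $\mathcal F$, because $x\ne tg(e)$ for $x\in\partial Q$ and $0\le t\le1$. By homotopy extension, $\iota(x)$ extends from $\partial T$ to $T_1$.

The space $\mathcal F$ has the homotopy type of $\Omega^K\mathbb S^{K+r-1}$. The map $\iota$ takes the join with the identity of $\mathbb S^{K-1}$, so it induces the $K$-fold suspension on homotopy groups. By Freudenthal's theorem [26, Corollary 4.24], it is bijective on $\pi_i$ for $i<2r-3$ and onto for $i=2r-3$. Consequently, $x$ itself extends without zeros to any subcomplex of $T_1$ that contains $\partial T$ and has dimension at most $2r-3$.

Each component of $T$ contains a top-dimensional simplex outside $T_1$. Starting from these, collapse the top-dimensional simplices of $T_1$ one at a time through interior facets. This retracts $T_1$ onto a subcomplex that contains $\partial T$ and has dimension at most $q+r-2\le2r-3$. Composing with this retraction gives the required extension. ∎

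We use the following case of the Phillips–Gromov theorem [17], [18, Section 7.2].

> Let $O\subset\mathbb R^r$ be open and $O_0\subset O$ closed. Suppose that each component of $O\setminus O_0$ contains a path that leaves every compact subset of $O$. Consider a continuous family of nowhere-zero vector fields on $O$, parametrized by a ball. Suppose it is the gradient of a given function near $O_0$, and of a compatible continuous family of functions over the boundary of the ball. Then it is homotopic to a family of gradients, through nowhere-zero fields and relative to these data.

The next lemma applies this to domains that change with the parameter. For related foliated statements, see [27].

**Lemma 5.** *Let $X:\mathbb S^{q-1}\times\mathbb R^r\to\mathbb R^r$ be continuous and equal to $x$ for large $|x|$. Let $G$ be a bounded open set containing its zeros. There is a smooth function $H(\zeta,x)$, equal to $|x|$ for large $|x|$, with $\nabla_xH\ne0$ outside $G$.*

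**Proof.** Triangulate $\mathbb S^{q-1}$. For each closed simplex $\Delta$, put

$$Z_\Delta=\{x:X(\zeta,x)=0\text{ for some }\zeta\in\Delta\},\qquad O_\Delta=\mathbb R^r\setminus Z_\Delta.$$

The set $Z_\Delta$ is compact, and it is nonempty by degree theory. For a fine triangulation, $Z^*=\bigcup_\Delta\Delta\times Z_\Delta$ lies in $G$. Take $O_0=\{|x|\ge R\}$ with $R$ large. From any point of $O_\Delta\setminus O_0$, the segment toward a nearest point of $Z_\Delta$ leaves every compact subset of $O_\Delta$. So the theorem applies on each $O_\Delta$.

By induction on $\dim\Delta$, we construct a homotopy of nowhere-zero fields on $O_\Delta$, parametrized by $\Delta\times[0,1]$. It goes from $X/|X|$ to gradients of functions equal to $|x|$ near $O_0$.

The homotopies of the faces of $\Delta$ are defined on larger domains, so they restrict to $O_\Delta$. Together with $X/|X|$, they form a family over $(\Delta\times\{0\})\cup(\partial\Delta\times[0,1])$. This parameter set is a ball, and the family consists of gradients over its boundary $\partial\Delta\times\{1\}$. The theorem fills in $\Delta\times[0,1]$ and completes the induction.

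The final functions fit together on the complement of $Z^*$. The resulting function is continuous and has a continuous, nonzero $x$-gradient. Multiply it by a cutoff that vanishes near $Z^*$ and equals one outside a compact subset of $G$. Then approximate it and its $x$-gradient uniformly by those of a smooth function, leaving it unchanged for large $|x|$. ∎

The last lemma adapts the variable-by-variable reparametrization of [19] to produce a single diffeomorphism instead of finitely many charts. The Lipschitz conic structure theorem [28] is close in spirit, but gives only homeomorphisms.

**Lemma 6.** *Let $P_s(x)$ be a $C^1$ semialgebraic map from $(0,s_0)\times\mathbb R^r$ to $\mathbb R^r$. Suppose that $P_s-\mathrm{id}$ is uniformly bounded and vanishes outside a fixed ball. There is a $C^1$ semialgebraic family of diffeomorphisms $\theta_s$ of $\mathbb R^r$, equal to the identity outside a fixed ball, such that $D\theta_s$, $D(P_s\circ\theta_s)$ and $s\,\partial_s\theta_s$ are uniformly bounded for small $s$.*

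**Proof.** Start with $\theta_s=\mathrm{id}$, and write $\Psi=(\theta_s,P_s\circ\theta_s)$ and $\Psi_0=\Psi-(x,x)$. We treat $j=r,\dots,1$ in turn. Assume that $\Psi_0$ is bounded, that it vanishes outside $Q=[-R,R]^r$, and that $\partial_k\Psi$ is bounded for $k>j$. We shall obtain the bound for $k=j$ too, with a larger cube.

Write $b=(s,x_1,\dots,x_{j-1})$ and $t=x_j\in[-R,R]$. Let $\rho(b,t)$ be the maximum of $|\partial_j\Psi_0|$ over the remaining variables in $[-R,R]^{r-j}$. This function is continuous and semialgebraic. Choose a semialgebraic maximizer $p(b,t)$, and let $g_l$ be the components of the bounded map $\big(p,\Psi_0(b,t,p)\big)$. Wherever they are differentiable in $t$, the chain rule and the induction hypothesis give

$$\rho\le C\sum_l|\partial_tg_l|.\tag{12}$$

We claim that there is a bounded $C^1$ semialgebraic function $L(b,t)$, nondecreasing in $t\in\mathbb R$, with $\partial_tL>\rho$ for $|t|\le R$.

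Decompose the $b$-space into finitely many Nash cells $S$. Over each cell we can take Nash functions $-R=t_0(b)<\dots<t_d(b)=R$ such that, on each band between consecutive ones, all $g_l$ are Nash and all $\partial_tg_l$ have constant sign. By (12), a linear combination $L_i$ of the $g_l$ is bounded and satisfies $\partial_tL_i\ge\rho$ on the $i$th band.

Choose a positive Nash function $\varepsilon(b)$ on $S$ with $\varepsilon\max_t\rho\le1$ and $4\varepsilon<t_{i+1}-t_i$ for all $i$. Let $\pi_i(b,t)\in(t_i,t_{i+1})$ be $C^1$, semialgebraic, nondecreasing in $t\in\mathbb R$, and equal to $t$ on $[t_i+\varepsilon,t_{i+1}-\varepsilon]$. A piecewise quadratic function of $t$ will do. Set

$$L_S=\sum_{i=0}^{d-1}L_i\big(b,\pi_i(b,t)\big)+\sum_{i=0}^d\frac{3(t-t_i)}{\sqrt{\varepsilon^2+(t-t_i)^2}}.$$

The second sum has positive derivative in $t$, and this derivative exceeds $1/\varepsilon$ within distance $\varepsilon$ of any $t_i$. Thus $L_S$ has the claimed properties over $S$.

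Extend $L_S$ to an open semialgebraic neighborhood of $S$ by a Nash retraction. Since $[-R,R]$ is compact, the strict inequality persists on a smaller such neighborhood. A finite $C^1$ semialgebraic partition of unity in $b$ combines these functions and proves the claim.

Choose a compactly supported $C^1$ semialgebraic cutoff $\beta(x)\in[0,1]$, equal to one on $Q$, with $|\nabla\beta|\sup|L|\le1/2$. Let $T_s$ change only the $j$th coordinate, replacing it by

$$\tau=x_j+\beta(x)L(b,x_j).$$

Everywhere, $\partial_j\tau\ge1/2$ and $|\partial_k\tau|\le1/2$ for $k>j$. On $Q$ we also have $\partial_j\tau\ge1+\rho$. So $T_s$ is a compactly supported diffeomorphism, and $\partial_j\Psi/\partial_j\tau$ is bounded. The derivatives of $\Psi\circ T_s^{-1}$ in the directions $j$ and $k>j$ are

$$\frac{\partial_j\Psi}{\partial_j\tau}\qquad\text{and}\qquad\partial_k\Psi-\partial_k\tau\,\frac{\partial_j\Psi}{\partial_j\tau},$$

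which are bounded. Replacing $\theta_s$ by $\theta_s\circ T_s^{-1}$ completes the induction step.

Finally, repeat the derivation of (12) with $s$ in place of $t$. It gives $\max_x|\partial_s\Psi|\le C\sum_l|dg_l/ds|$ for small $s$, with bounded semialgebraic functions $g_l(s)$. Their Puiseux expansions show that $s\,dg_l/ds\to0$. ∎

## Appendix C. Proof of Lemma 2

*Comparison of scales.* Choose finitely many points $\zeta_j\in\mathbb S^{q-1}$ such that every point of the sphere is at distance less than $1/3$ from one of them. Put

$$W_j=\{\chi:\psi(\chi)\ne0,\ |\hat\psi(\chi)+\zeta_j|<1/3\}.$$

Hardt's theorem [20, Section 9.3] states that a semialgebraic family is semialgebraically trivial over each piece of a finite partition of its base, compatibly with finitely many given subsets. Apply it to the sets $\{x\in\mathbb D^r:sx\in W_j\}$ and $\mathbb S^{r-1}$, with parameter $s$. We obtain $s_0>0$ and a continuous semialgebraic family of homeomorphisms $\Xi_s$ of $\mathbb D^r$, $0<s\le s_0$, such that $\Xi_{s_0}=\mathrm{id}$ and

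$$sx\in W_j\iff s_0\Xi_s(x)\in W_j.$$

For $1\le|x|\le2$, extend this family by $\Xi_s(x)=|x|\,\Xi_{\bar s}(x/|x|)$, where $\bar s=s+(|x|-1)(s_0-s)$. For $|x|\geq2$, extend it by the identity.

Apply Lemma 4 to $x\mapsto\psi(s_0x)$, obtaining $X$ and $G_0$. Suppose $(\zeta,\Xi_s(x))\in G_0$. Then $|x|<1$, and $s_0\Xi_s(x)$ lies in some $W_j$. So $sx$ lies in the same $W_j$, and the triangle inequality gives $|\hat\psi(sx)+\zeta|<1$. That is,

$$(\zeta,\Xi_s(x))\in G_0\quad\Longrightarrow\quad\zeta'\psi(sx)<-\tfrac12|\psi(sx)|.\tag{13}$$

*One model for all scales.* Let $Z$ be the compact zero set of $X$. Choose $d>0$ such that the $4d$-neighborhood of $Z$ lies in $G_0$. Approximate $\Xi_s(x)-x$ uniformly by a Nash map [20, Section 8.8], and multiply by a compactly supported $C^1$ semialgebraic cutoff equal to one for $|x|\le2$. Adding $x$ gives a map $P_s$ as in Lemma 6, with $|P_s-\Xi_s|<d$. Let $\theta_s$ be the diffeomorphisms provided by that lemma.

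The maps $P_s\circ\theta_s$ converge pointwise as $s\to0$, because they are bounded and semialgebraic in $s$ at each point. They are uniformly Lipschitz and equal to the identity outside a fixed ball, so the convergence is uniform. Hence, for some $s_1>0$,

$$|\Xi_s\circ\theta_s-\Xi_{s_1}\circ\theta_{s_1}|<3d\qquad(0<s\le s_1).$$

Define

$$X^*(\zeta,\omega)=X\big(\zeta,\Xi_{s_1}(\theta_{s_1}(\omega))\big),\qquad G=\big\{(\zeta,\omega):\mathrm{dist}\big((\zeta,\Xi_{s_1}(\theta_{s_1}(\omega))),Z\big)<d\big\}.$$

The set $G$ is bounded, open, and contains the zeros of $X^*$. By (13) and the choice of $d$,

$$(\zeta,\omega)\in G,\quad0<s\le s_1\quad\Longrightarrow\quad\zeta'\psi(s\theta_s(\omega))<-\tfrac12|\psi(s\theta_s(\omega))|.\tag{14}$$

Lemma 5, applied to $X^*$, gives $H$ with $|\nabla_\omega H|\ge c>0$ outside $G$. Choose $R$ such that $H=|\omega|$ and $\theta_s(\omega)=\omega$ for $|\omega|\ge R$. None of these objects depends on $\epsilon$.

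*The function $h$.* Let $\epsilon\le s_1$. Put $h(\chi,0)=|\chi|$. For $z\ne0$, with $\zeta=z/|z|$ and $s=\epsilon|z|/(1+|z|)$, define $h$ by

$$h\big(s\theta_s(\omega),z\big)=sH(\zeta,\omega).\tag{15}$$

Property (i) and the stated regularity follow from the choice of $R$.

For $|\omega|\le R$, differentiate (15) with respect to $z$:

$$\nabla_zh=\big[H-\nabla_\chi h'(\theta_s+s\,\partial_s\theta_s)\big]\nabla s+s\,\nabla_z\big[H(z/|z|,\omega)\big].$$

Here $|\nabla s|\le\epsilon$ and $s/|z|\le\epsilon$, and $\theta_s+s\,\partial_s\theta_s$ is bounded by Lemma 6. This proves (ii), since $\nabla_zh=0$ where $|\chi|>Rs$.

Differentiating (15) with respect to $\omega$ gives $\nabla_\omega H=D\theta_s'\nabla_\chi h$, so $|\nabla_\omega H|\le C|\nabla_\chi h|$. Take $c_0<\min(1,c/C)$. Then $|\nabla_\chi h|\le c_0$ forces $z\ne0$ and $(\zeta,\omega)\in G$, and (14) gives (iii). ∎
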